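\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\pto}{\overset{P}{\longrightarrow}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{\large\textbf{A sharp signal threshold for hierarchical nonlocal priors\\ in sparse logistic regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hyper-pMOM prior places an Inverse-Gamma distribution on the scale of the product moment (pMOM) prior of order $r$, with the aim of improving variable selection.
We determine how weak a signal it can detect, and show that the additional layer can be strictly harmful.
We consider logistic regression with $p$ covariates, a true coefficient vector $\beta_0$ with a fixed number of nonzero entries, and any bounded fixed design satisfying sparse eigenvalue conditions.
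The Inverse-Gamma shape is bounded away from zero and infinity, and the model prior is uniform over sizes up to $m$, where $m\to\infty$, $m\log p=o(n)$ and $\log n=O(\log p)$.
On the scale of information per omitted variable, the threshold for strong selection consistency is
\[
\max\big\{\log p+(r-\tfrac12)\log m,\ (r+\tfrac12)\log(n\|\beta_0\|_2^2)\big\}.
\]
A fixed factor below it, the posterior probability of the true model vanishes uniformly in the Inverse-Gamma scale parameter, so neither data-driven tuning nor a further hyperprior on that parameter can help.
A fixed factor above it, an explicit choice is consistent.
In contrast, when $(n\|\beta_0\|_2^2)^{r+1/2}=O(p)$, the pMOM prior with a fixed scale needs only $\log p$.
\end{abstract}

\section{Introduction}

When a binary response is recorded together with many covariates, a selection method has to discard a large number of chance associations while keeping a few real ones.
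A Bayesian method strikes this balance through the penalty that its prior attaches to each variable.
The penalty must be large enough to exclude noise, and any excess makes real effects harder to detect.

This paper concerns nonlocal priors (Johnson and Rossell, 2010), which generate the penalty through a coefficient density that vanishes at zero.
With an identity prior matrix, the product moment (pMOM) prior of Johnson and Rossell (2012) draws the included coefficients independently from
\begin{equation}\label{pmom}
f_\tau(u)=\frac{u^{2r}\exp\{-u^2/(2\tau)\}}{(2r-1)!!\,\sqrt{2\pi}\,\tau^{r+1/2}},
\end{equation}
where $r$ is a positive integer and $\tau>0$.
The choice of scale is central to the high-dimensional behavior of such priors (Shin et al., 2018).
Wu et al.\ (2020) and Cao et al.\ (2020) therefore gave $\tau$ an Inverse-Gamma distribution with shape $\lambda_1$ and scale $\lambda_2$, obtaining the hyper-pMOM prior.
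Cao and Lee (2022) proved its strong selection consistency in fixed-design logistic regression, under a uniform prior on models of size at most $m$.
Their conditions require
\[
\lambda_2^{r+1/2}\asymp n^{-1/2}p^{2+\delta},\qquad
\beta_{\min}^2\gtrsim\frac{\log p}{n}\vee\frac1{\log p},\qquad
m\lesssim\Big(\frac n{\log p}\Big)^{1/4},
\]
where $\beta_{\min}$ is the smallest nonzero coefficient in absolute value.
They also report simulations that favor the hierarchical prior over a fixed scale.

These conditions are sufficient. To our knowledge, it has remained open how far they can be relaxed and whether the hierarchy changes what can be detected.
We study both questions for a true model of fixed size, a diverging cap $m=o(n/\log p)$, and every bounded design satisfying the conditions of Section~\ref{sec:main}.
Our main result is a lower bound: whatever $\lambda_2$ is used, the information per omitted variable must be, to first order, at least $\log p+(r-\frac12)\log m$ (Theorems~\ref{thm:over} and \ref{thm:lower}).
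A further nonincreasing prior density on $\lambda_2$ makes the posterior inconsistent at every admissible signal strength once $p$ exceeds an explicit power of $n$ (Theorem~\ref{thm:monotone}).
Under a restricted eigenvalue condition of order $2m$, we identify the exact threshold (Theorem~\ref{thm:upper}).
If moreover $(n\|\beta_0\|_2^2)^{r+1/2}=O(p)$, a fixed scale avoids the term in $\log m$ (Theorem~\ref{thm:fixed}).
The hyperprior then raises the required information by a factor of at least $1+(r-\frac12)\log m/\log p$.

Section~\ref{sec:method} describes the model and the priors.
Section~\ref{sec:main} states the results and relates them to earlier work.
Section~\ref{sec:disc} discusses their scope, and the proofs are in the Supplementary Material.

\section{Methodology}\label{sec:method}

\subsection{Variable Selection in Logistic Regression}

Let $X\in\bbR^{n\times p}$ be deterministic with rows $x_i^\top$, and put $b(u)=\log(1+e^u)$.
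The responses $y_i\in\{0,1\}$ are independent with means $\mu_i=b'(x_i^\top\beta_0)$.
The log-likelihood is $L_n(\beta)=\sum_i\{y_ix_i^\top\beta-b(x_i^\top\beta)\}$, and we write $\ell(\beta)=L_n(\beta)-L_n(\beta_0)$.
A model is a set $k\subseteq[p]$, and $\bbR^k$ is identified with the vectors in $\bbR^p$ supported on $k$.
The true model $t=\supp(\beta_0)$ has a fixed size $q\ge1$.
The quantities $p$, $m$, $X$ and $\beta_0$ may depend on $n$.

\subsection{Hierarchical Nonlocal Priors}

Throughout, $a=r+1/2$ and $\|\cdot\|$ is the Euclidean norm. The hyper-pMOM prior is
\[
\pi(k)\propto\mathbf 1(|k|\le m),\qquad
\pi(\beta\mid\tau,k)=\prod_{j\in k}f_\tau(\beta_j),\qquad
\pi(\tau)=\frac{\lambda_2^{\lambda_1}}{\Gamma(\lambda_1)}\tau^{-\lambda_1-1}e^{-\lambda_2/\tau},
\]
where $\lambda_1$ stays in a compact subset of $(0,\infty)$.
This is the prior of Cao and Lee (2022) with the identity matrix that they use in practice.
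Integrating out $\tau$ and applying Stirling's formula gives, for $|k|=s$,
\begin{align}
\pi(\beta\mid k)
&=\frac{\Gamma(as+\lambda_1)}{\Gamma(\lambda_1)\{(2r-1)!!\sqrt{2\pi}\}^{s}}\,
\frac{\lambda_2^{\lambda_1}}{(\lambda_2+\|\beta\|^2/2)^{as+\lambda_1}}\prod_{j\in k}\beta_j^{2r}\nonumber\\
&=e^{O(s+1)}\Big(\frac{\lambda_2}{\lambda_2+\|\beta\|^2}\Big)^{\lambda_1}
\Big(\frac{s+1}{\lambda_2+\|\beta\|^2}\Big)^{as}\prod_{j\in k}\beta_j^{2r},\label{density}
\end{align}
uniformly in $\beta$ and $\lambda_2$. The posterior probability of a model is
\[
\pi(k\mid y,\lambda_2)=\frac{M_k}{\sum_{|k'|\le m}M_{k'}},\qquad
M_k=M_k(\lambda_2)=\int_{\bbR^k}e^{\ell(\beta)}\pi(\beta\mid k)\,d\beta .
\]

Formula \eqref{density} suggests the mechanism behind our results.
Near the origin, a model of size $s$ behaves as if $\tau$ were $\lambda_2/s$, so its penalty per variable is about $a\log(n\lambda_2/s)$.
The best $s$ noise variables gain about $\log(p/s)$ each.
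Since $a>1$, the penalty decreases in $s$ faster than the gain does, and $\lambda_2$ has to be calibrated at $s=m$.
A true variable, however, pays the penalty of a model of bounded size.

\section{Main Results}\label{sec:main}

Let $H=\sum_iw_ix_ix_i^\top$, with $w_i=b''(x_i^\top\beta_0)$, be the Fisher information, and let $H_k$ be its principal submatrix on $k$.
Put $\Lambda=1\vee\max_{|k|\le m}\lambda_{\max}(n^{-1}X_k^\top X_k)$.
We use the following conditions, in which $C_0,\kappa>0$ are constants.

\medskip
\noindent\textbf{Condition (B1)} $\log n=O(\log p)$, $m\le p$ and $m\log p=o(n)$.

\noindent\textbf{Condition (B2)} $\max_{i,j}|x_{ij}|\le C_0$, and $\lambda_{\min}(n^{-1}H_k)\ge\kappa$ for all $k\supseteq t$ with $|k|\le m$.

\noindent\textbf{Condition (B3)} $\Lambda=o(m)$ and $\log\Lambda=o(\log p)$. In particular, $m\to\infty$.

\noindent\textbf{Condition (B4)} $\lambda_{\min}(n^{-1}H_k)\ge\kappa$ for all $k$ with $|k|\le2m$.
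\medskip

Conditions (A1) and (A2) of Cao and Lee (2022) imply (B1) and (B2).
They also give $\Lambda=O\{(\log p)^d\}$ for some $d\in[0,1]$, so they imply (B3) whenever $m\gg(\log p)^d$.
Condition (B4) is used only for the positive results.
Note that (B2) bounds the signal from above. Indeed $u^2b''(u)\le1$ for all $u$, so $\kappa n\|\beta_0\|^2\le\beta_0^\top H\beta_0\le n$ and
\begin{equation}\label{bounded}
\|\beta_0\|^2\le1/\kappa .
\end{equation}

We measure the signal by the least information lost, per variable saved, in passing to a smaller model:
\[
D(k)=\min_{\beta\in\bbR^k}\tfrac12(\beta-\beta_0)^\top H(\beta-\beta_0),\qquad
\Delta=\min_{|k|<q}\frac{D(k)}{q-|k|}.
\]
If $H$ is diagonal, then $\Delta=\min_{j\in t}H_{jj}\beta_{0j}^2/2$.
In general $\kappa n\beta_{\min}^2/2\le\Delta\le C_0^2n\beta_{\min}^2/8$, so a condition on $\Delta$ is a beta-min condition.
Finally, define
\[
\psi(\lambda_2)=a\log\{n(\lambda_2+\|\beta_0\|^2)\},\qquad
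T=\log p+(r-\tfrac12)\log m,\qquad T^*=T\vee\psi(0).
\]
In all statements $\epsilon\in(0,1)$ is fixed.

\subsection{Lower Bounds}

\begin{theorem}[Overfitting]\label{thm:over}
Under Conditions (B1)--(B3), there is $c>0$ for which the following holds with probability tending to 1.
Some model $k^+\supsetneq t$ with $|k^+|\le m$ satisfies
\[
\pi(k^+\mid y,\lambda_2)\ge p^{c}\,\pi(t\mid y,\lambda_2)
\]
simultaneously for all $\lambda_2\ge1/n$ with $\psi(\lambda_2)\le(1-\epsilon)T$.
\end{theorem}

The quantity $\psi(\lambda_2)$ is also the penalty paid by a true variable.
A weak signal therefore leaves no room for any value of $\lambda_2$.

\begin{theorem}[Inconsistency for every tuning]\label{thm:lower}
Under Conditions (B1)--(B3), if $\Delta\le(1-\epsilon)T^*$, then
\[
\sup_{\lambda_2>0}\pi(t\mid y,\lambda_2)\pto0 .
\]
With probability tending to 1, $t$ is not a posterior mode for any $\lambda_2\ge1/n$.
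Moreover, $\pi(t\mid y)\pto0$ under any sequence of priors on $\lambda_2$ that are independent of $k$.
\end{theorem}

The bound holds for each design and each coefficient vector satisfying the hypotheses.
Because of the supremum, it covers cross-validation, empirical Bayes and choices of $\lambda_2$ that use knowledge of $\beta_0$.

Some common hyperpriors lose much more.
An exponential prior on $\lambda_2$ gives $\tau$ a density of the hyper-$g$ form (Liang et al., 2008).
A Gamma prior of shape $1/2$, with $\lambda_1=1/2$, makes $\sqrt\tau$ half-Cauchy.
The next theorem covers both, at any scale.

\begin{theorem}[Monotone hyperpriors]\label{thm:monotone}
Assume Conditions (B1)--(B3). Let $\lambda_2$ be independent of $k$ and have a nonincreasing prior density on $(0,\infty)$, which may depend on $n$.
If
\[
(n\|\beta_0\|^2)^{r+1/2}\le(p\,m^{r-1/2})^{1-\epsilon},
\]
then $\pi(t\mid y)\pto0$.
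In particular, $\pi(t\mid y)\pto0$ whenever $p\,m^{r-1/2}\ge n^{r+1/2+\epsilon}$.
\end{theorem}

\subsection{Model Selection Consistency}

We now show that Theorem~\ref{thm:lower} has the right constant.

\begin{theorem}[Strong selection consistency]\label{thm:upper}
Under Conditions (B1)--(B4), let $\lambda_2\le p^{O(1)}$ be deterministic, with
\[
(n\lambda_2)^{r+1/2}\ge p^{1+\epsilon}m^{r-1/2}\qquad\text{and}\qquad\Delta\ge(1+\epsilon)\psi(\lambda_2).
\]
Then $\pi(t\mid y,\lambda_2)\pto1$.
In particular, if $\Delta\ge(1+\epsilon)T^*$, then the posterior is strongly consistent for $\lambda_2=n^{-1}(p^{1+\epsilon/2}m^{r-1/2})^{1/a}$.
\end{theorem}

When $\psi(0)\le(1-\epsilon)T$, Theorems~\ref{thm:over} and \ref{thm:upper} also locate the smallest usable hyperparameter.
It is given by $(n\lambda_2)^{a}=p^{1+o(1)}m^{r-1/2}$, whereas Cao and Lee (2022) take $(n\lambda_2)^a\asymp n^rp^{2+\delta}$.
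The last theorem shows that the term in $m$ comes from using one hyperprior for models of all sizes.

\begin{theorem}[Removing the loss]\label{thm:fixed}
Under Conditions (B1)--(B4), suppose that $(n\|\beta_0\|^2)^a=O(p)$ and $\Delta\ge(1+\epsilon)\log p$.
Put $\tau_n=n^{-1}p^{(1+\epsilon/2)/a}$.
Then $\pi(t\mid y)\pto1$ under the pMOM prior with $\tau=\tau_n$.
The same holds under the hyper-pMOM prior modified so that $\lambda_2=(|k|+1)\tau_n$ in model $k$.
\end{theorem}

By \eqref{bounded}, the restriction on $\|\beta_0\|$ is automatic when $p\ge n^a$.
It also holds when all coefficients are $O(\sqrt{\log p/n})$.

For a concrete case, let $r=1$, let $X$ have orthogonal $\pm1$ columns, and let $m=p\asymp(n/\log n)^{1/4}$.
Take a single true coefficient with $n\beta_{\min}^2=10\log p$.
Then $\Delta=\{5/4+o(1)\}\log p$ and $T^*=(3/2)\log p$ for large $n$.
The posterior probability of $t$ tends to 1 under a suitable pMOM prior, and to 0 under the hyper-pMOM prior for every choice of $\lambda_2$.

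\subsection{Comparison with Existing Work}

Besides Cao and Lee (2022), the closest work is Cao et al.\ (2020).
For linear regression with $\lambda_2=n/2$, $p=O(n^\gamma)$ and $m=O(n^\xi)$, they prove consistency when $\xi<1-4\gamma/(3r)$.
Their sufficient condition thus already couples $m$ and $p$.
Our results show that such a coupling is necessary in logistic regression, and give its exponent.
The term $\psi(0)$ is a quantitative counterpart of the conditional Lindley paradox of Som et al.\ (2014), in which a large coefficient inflates a shared scale and masks smaller ones.
Mukhopadhyay (2015) showed that hyper-$g$ priors can be inconsistent under the null model when $p$ grows.
Theorem~\ref{thm:monotone} concerns nonlocal priors and includes signals of constant size.

For other priors in generalized linear models, Lee et al.\ (2025) and Li and Lu (2026) obtain consistency when $n\beta_{\min}^2$ exceeds a sufficiently large multiple of $\log p$.
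They allow the true model to grow, which we do not, and they remove large models by a complexity prior on $k$.
That device is unavailable under a uniform model prior.
The alternative has been to control the maximum likelihood estimator in every model of size at most $m$, which Lee et al.\ (2025) verify for Gaussian covariates when $m\log p=o(n^{2/3})$.
Theorem~\ref{thm:upper} reaches $m\log p=o(n)$ for fixed designs without using these estimators.

The level $\log p$ in Theorem~\ref{thm:fixed} agrees with the exact recovery threshold at fixed sparsity in the Gaussian sequence model (Butucea et al., 2018).
The gain from spurious variables has been studied for Gaussian models by Birg\'e and Massart (2007) and for random designs by Fan and Zhou (2016).
Lemma~\ref{lem:spurious} bounds it from below for every design satisfying (B1)--(B3).

Several ideas in the proofs are borrowed.
Lemma~\ref{lem:spurious} amplifies a small probability by concentration, as in Frieze (1990).
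Lemma~\ref{lem:cover} uses Maurey's empirical method (Pisier, 1981), which Haviv and Regev (2017) also apply at several scales.
What we add is a count of the new indices over all scales together.
Lemma~\ref{lem:bracket} is a bracketing bound in the style of Wong and Shen (1995), and Lemma~\ref{lem:large} uses the prior mass argument of Ghosal et al.\ (2000).

\section{Discussion}\label{sec:disc}

Under our conditions, the hyperprior has a first-order cost when $\log m$ is comparable to $\log p$ and $(n\|\beta_0\|^2)^a=O(p)$.
The cost is of lower order when $\log m=o(\log p)$.
Making $\lambda_2$ proportional to the model size removes it while keeping the polynomial tails that motivated the hierarchy.
These are asymptotic comparisons between well-tuned priors, so they do not conflict with simulations at particular hyperparameter values.

We have not treated the critical window $\Delta=\{1+o(1)\}T^*$, a growing true model, a diverging shape $\lambda_1$, or designs with $\Lambda$ of order $m$.
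The constants in the threshold may change in the last three cases.

\section*{Supplementary Material}

We prove the theorems first, and then the six lemmas on which they rest.
Conditions (B1)--(B3) are in force and $n$ is large.
The letters $c,C$ denote positive constants that may change from line to line.
All constants and $o(\cdot)$ terms are deterministic and uniform over the stated ranges of models and of $\lambda_2$.
We write ``w.h.p.'' for ``with probability tending to 1''.

Let $S=X^\top(y-\mu)$ and $\omega=\sqrt{\log p/n}$.
By Hoeffding's inequality, the event $\mathcal E=\{\|S\|_\infty\le C_0\sqrt{n\log p}\}$ holds w.h.p.
We have $\bbE e^{\ell(\beta)}=1$ for every $\beta$, and
\[
\ell(\beta_0+v)=S^\top v-\sum_i\mathcal R_i(x_i^\top v),\qquad
\mathcal R_i(u)=b(x_i^\top\beta_0+u)-b(x_i^\top\beta_0)-\mu_iu\ge0 .
\]
Since $|b'''|\le b''\le1/4$, we have $|\mathcal R_i(u)-w_iu^2/2|\le|u|^3/24$.
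Hence, for $v$ with support of bounded size,
\begin{equation}\label{quad}
\ell(\beta_0+v)=Q(v)+O(n\|v\|^3),\qquad Q(v)=S^\top v-\tfrac12v^\top Hv .
\end{equation}
If $\zeta$ has independent centered coordinates, then $b''\le1/4$ also gives, for all $\beta$ and $y$,
\begin{equation}\label{smooth}
\bbE_\zeta\,\ell(\beta+\zeta)\ge\ell(\beta)-C_0^2\,n\,\bbE_\zeta\|\zeta\|^2/8 .
\end{equation}
Write $\sigma^2=\lambda_2+\|\beta_0\|^2$ and $\psi=\psi(\lambda_2)=a\log(n\sigma^2)$, and put
\[
\Omega=(\lambda_2/\sigma^2)^{\lambda_1}\prod_{j\in t}(1+n\beta_{0j}^2)^r,\qquad
G(k)=\max_{\beta\in\bbR^k}Q(\beta-\beta_0).
\]
The variable $G(t)$ is nonnegative with mean $q/2$.
Lemma~\ref{lem:marginal}, with $\beta^*=\beta_0$ in part (i), therefore shows that w.h.p.
\begin{equation}\label{Mt}
M_t=p^{o(1)}\,\Omega\,e^{-q\psi}\qquad\text{uniformly in }\lambda_2\ge1/n,
\end{equation}
in the sense of matching upper and lower bounds.

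\begin{proof}[Proof of Theorem~\ref{thm:over}]
Apply Lemma~\ref{lem:spurious} with $\gamma=\epsilon/(4a)$ and $\eta=\gamma/2$ to obtain $m'$, $J$ and $v$.
These do not depend on $\lambda_2$.
Let $k^+=t\cup J$ and $N=|k^+|+1$, so that $|k^+|\le m$ and $m'p^{-o(1)}\le N\le(q+2)|J|$.
For $\lambda_2\ge1/n$,
\[
1+n\sigma^2/N\le2n\sigma^2,\qquad
a\log(1+n\sigma^2/N)\le(\psi-a\log m')_++o(\log p).
\]
Apply Lemma~\ref{lem:marginal}(i) with $\beta^*=\beta_0+v$.
Use the first inequality for the $q$ true variables and the second for those in $J$.
Together with \eqref{Mt}, this gives w.h.p.
\[
\frac1{|J|}\log\frac{M_{k^+}}{M_t}\ge
\min\big\{\log(p/m'),\ \log p+(a-1)\log m'-\psi\big\}-\{\eta+o(1)\}\log p .
\]
The first entry of the minimum is at least $\gamma\log p$.
Since $m\le p$, we have $\log m'\ge\log m-\gamma\log p-O(1)$.
When $\psi\le(1-\epsilon)T$, the second entry is thus at least $\epsilon T-(a-1)\gamma\log p-O(1)\ge\gamma\log p$.
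The theorem follows with $c=\gamma/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By (B1) and \eqref{bounded}, $\log p\le T^*\le C\log p$.
Let $k^-$ attain the minimum defining $\Delta$, and let $\beta^-$ attain $D(k^-)$.
Then $D(k^-)=O(\log p)$ and $\|\beta^--\beta_0\|=O(\omega)$.
The variance of $S^\top(\beta^--\beta_0)$ is $2D(k^-)$, so \eqref{quad} gives $\ell(\beta^-)\ge-D(k^-)-o(\log p)$ w.h.p.
By Lemma~\ref{lem:marginal}(i) and \eqref{Mt}, w.h.p.\ for all $\lambda_2\ge1/n$,
\[
\log(M_{k^-}/M_t)\ge(q-|k^-|)(\psi-\Delta)-o(\log p).
\]
If $\psi\ge(1-\epsilon/2)T^*$, the right side exceeds $(\epsilon/3)\log p$.
Otherwise $\psi(0)\le\psi<T^*$, so $T^*=T$ and Theorem~\ref{thm:over} applies with $\epsilon/2$.
Thus w.h.p.\ $M_{k^-}\vee M_{k^+}\ge p^cM_t$ for all $\lambda_2\ge1/n$.
This proves the claim about the mode, and the uniform convergence on this range.

For the remaining range we show that, for every $y$,
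\begin{equation}\label{tiny}
\pi(t\mid y,\lambda_2)\le e\,\pi(t\mid y,1/n)+C/p\qquad(0<\lambda_2<1/n).
\end{equation}
Put $\vartheta=(n\lambda_2)^{\lambda_1}$.
The ratio of the Inverse-Gamma densities with scales $\lambda_2$ and $1/n$ is $\vartheta\exp\{(1/n-\lambda_2)/\tau\}$.
It is at least $\vartheta$ everywhere and at most $e\vartheta$ on $\{\tau\ge1/n\}$.
Hence the posterior probability of $\{k=t,\ \tau\ge1/n\}$ is at most $e\,\pi(t\mid y,1/n)$.
For $\tau<1/n$, the density $f_\tau$ is centered with variance $(2r+1)\tau\le C/n$.
Jensen's inequality and \eqref{smooth} give
\[
\int e^{\ell(\beta+ue_j)}f_\tau(u)\,du\ge c\,e^{\ell(\beta)} .
\]
So each of the $p-q$ models $t\cup\{j\}$ has at least $c$ times the posterior probability of $\{k=t,\ \tau<1/n\}$, and \eqref{tiny} follows.

Finally, under a prior on $\lambda_2$, $\pi(t\mid y)$ is a posterior average of $\pi(t\mid y,\lambda_2)$.
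\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Let $\varphi$ be the density.
Put $\lambda_*=1/n+\|\beta_0\|^2$ and $\lambda^*=p^\gamma\lambda_*$ with $\gamma=\epsilon/(4a)$.
The hypothesis reads $\psi(0)\le(1-\epsilon)T$, and it implies $\psi(\lambda^*)\le(1-\epsilon/2)T$.
By Theorem~\ref{thm:over} and \eqref{tiny}, the posterior probability of $\{k=t,\ \lambda_2\le\lambda^*\}$ tends to zero in probability.

For $\lambda_2\ge\lambda_*$ we have $\lambda_2\le\sigma^2\le2\lambda_2$.
On this range \eqref{Mt} says that $M_t(\lambda_2)$ is proportional to $\lambda_2^{-aq}$, up to a uniform factor $p^{o(1)}$.
Since $\varphi$ is nonincreasing and $aq>1$, w.h.p.
\[
\int_{\lambda^*}^\infty M_t\,\varphi\,d\lambda_2\le p^{-\gamma(aq-1)+o(1)}\int_{\lambda_*}^{2\lambda_*}M_t\,\varphi\,d\lambda_2 .
\]
So the posterior probability of $\{k=t,\ \lambda_2>\lambda^*\}$ also tends to zero.
The last assertion follows from \eqref{bounded}, with a smaller $\epsilon$.
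\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $\lambda_2\ge1/n$, $(1+\epsilon)\log p\le\psi\le C\log p$ and $\Omega\ge(1+n/\kappa)^{-\lambda_1}$.
By \eqref{Mt}, $M_t\ge p^{-C_1}$ w.h.p.\ for a constant $C_1$.
By \eqref{density}, Lemma~\ref{lem:large} applies with $\nu_s=\lambda_2$, because
\[
(n\lambda_2/s)^a\ge p^{1+\epsilon}m^{a-1}s^{-a}\ge p^{1+\epsilon}/s\qquad(1\le s\le m).
\]
Fix an integer $s_0\ge q$ with $c_1s_0\ge C_1+1$, where $c_1$ is the constant of that lemma.
Then $\sum_{s_0<|k|\le m}M_k\le M_t/p$ w.h.p.
For the other models, Lemma~\ref{lem:marginal}(ii) and \eqref{Mt} give w.h.p.
\[
\sum_{k\ne t,\,|k|\le s_0}\frac{M_k}{M_t}\le
p^{o(1)}\Big\{\sum_{k\ne t,\,|k|\le s_0}e^{G(k)+(q-|k|)\psi}+p^{s_0-A}e^{q\psi}\Big\}.
\]
With $A$ large, this tends to zero by Lemma~\ref{lem:small}.

For the stated choice of $\lambda_2$ we have $\psi\le(1+\epsilon/2)T^*+a\log2$.
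If $\Delta\ge(1+\epsilon)T^*$, the hypotheses therefore hold with $\epsilon/4$ in place of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Both priors satisfy \eqref{envelope} with $\nu_s=s\tau_n$ and $\epsilon/2$ in place of $\epsilon$.
For the modified hierarchy this follows from \eqref{density}.
For the pMOM prior it follows from the boundedness of $(1+x)^ae^{-x/2}$ on $x\ge0$, applied at $x=\|\beta\|^2/(s\tau_n)$.

For bounded $|k|$, both densities are at most $C\tau_n^{-a|k|}\prod_{j\in k}\beta_j^{2r}$.
They are at least a constant multiple of this expression when $\|\beta\|^2=O(\tau_n)$, and $\|\beta_0\|^2+1/n=O(\tau_n)$ by assumption.
The proof of Lemma~\ref{lem:marginal} then gives its part (ii), and also \eqref{Mt}, with
\[
\psi=a\log(n\tau_n)=(1+\epsilon/2)\log p,\qquad\Omega=\prod_{j\in t}(1+n\beta_{0j}^2)^r .
\]
Since $\Delta\ge(1+\epsilon/3)\psi$, the proof of Theorem~\ref{thm:upper} applies.
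\end{proof}

\begin{lemma}[Marginal likelihoods]\label{lem:marginal}
The following bounds hold uniformly in $\lambda_2\ge1/n$.

(i) Fix $B>0$. If $N=|k|+1$, $\beta^*\in\bbR^k$ and $n\|\beta^*-\beta_0\|^2\le BN\log p$, then
\[
M_k\ge(\log p)^{-CN}\,\Omega\,(1+n\sigma^2/N)^{-a|k|}\,e^{\ell(\beta^*)}.
\]

(ii) Fix $s_0$ and $A>0$. On $\mathcal E$, every $k$ with $|k|\le s_0$ satisfies
\[
M_k\le p^{o(1)}\,\Omega\,e^{-|k|\psi}\{e^{G(k)}+p^{-A}\}.
\]
\end{lemma}

\begin{proof}
(i) Let $\zeta$ be uniform on $[-n^{-1/2},n^{-1/2}]^k$ and $\beta=\beta^*+\zeta$.
By Jensen's inequality and \eqref{smooth},
\[
M_k\ge n^{-|k|/2}\exp\{\ell(\beta^*)-CN+\bbE_\zeta\log\pi(\beta\mid k)\}.
\]
If $U$ is uniform on $[-1,1]$, then $\bbE\log\{(u+U)^2\}\ge\log(1+u^2)-C$ for all real $u$.
Also $1+n\beta_{0j}^2\le CN(\log p)(1+n\beta_j^{*2})$ for each of the $q$ indices $j\in t$, and $\beta^*_j=0$ off $k$.
Hence
\[
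\exp\Big\{\bbE_\zeta\log\prod_{j\in k}\beta_j^{2r}\Big\}\ge(\log p)^{-CN}n^{-r|k|}\prod_{j\in t}(1+n\beta_{0j}^2)^r .
\]
Furthermore, since $n\sigma^2\ge1$,
\[
n(\lambda_2+\|\beta\|^2)\le C(n\sigma^2+N)\log p\le CN\,n\sigma^2\log p .
\]
In \eqref{density}, use the first of these two bounds in the factor with exponent $as$ and the second in the factor with exponent $\lambda_1$.
The powers of $n$ cancel because $a=r+1/2$, and (i) follows.

(ii) Write $v=\beta-\beta_0$. As $n\lambda_2\ge1$,
\[
\sigma^2\le2(\lambda_2+\|\beta\|^2)(1+n\|v\|^2),\qquad
n\beta_j^2\le2(1+n\beta_{0j}^2)(1+n\|v\|^2).
\]
Thus $\pi(\beta\mid k)\le C\,\Omega\,e^{-|k|\psi}n^{|k|/2}(1+n\|v\|^2)^C$.
Choose $h\to\infty$ with $h\le\log p$ and $h^3\omega\to0$.
On $\{\|v\|\le h\omega\}$, \eqref{quad} gives $\ell(\beta)\le G(k)+o(\log p)$.
The integral of $n^{|k|/2}(1+n\|v\|^2)^C$ over this region is at most $p^{o(1)}$, which gives the first term.

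On $\mathcal E$, every $v\in\bbR^{k\cup t}$ with $\|v\|=h\omega$ has $\ell(\beta_0+v)\le-(\kappa/4)h^2\log p$, by \eqref{quad} and (B2).
Since $\ell$ is concave and $\ell(\beta_0)=0$, for $\|v\|\ge h\omega$ we obtain
\[
\ell(\beta_0+v)\le-(\kappa/4)h\sqrt{n\log p}\,\|v\|\le-A\log p-\sqrt n\|v\| .
\]
Integrating this bound gives the second term.
\end{proof}

\begin{lemma}[Spurious fit]\label{lem:spurious}
Fix $\gamma,\eta\in(0,1)$ and let $m'=\lfloor(m/2)\wedge p^{1-\gamma}\rfloor$.
W.h.p.\ there are a nonempty set $J\subseteq[p]\setminus t$ and a vector $v\in\bbR^J$ such that
\[
m'p^{-o(1)}\le|J|\le m',\qquad n\|v\|^2\le C|J|\log p,\qquad
\ell(\beta_0+v)\ge(1-\eta)|J|\log(p/m').
\]
\end{lemma}

\begin{proof}
We use two classical inequalities.
The first is Kolmogorov's (Stout, 1974, Theorem 5.2.2).
If $Z$ is a sum of independent centered variables bounded by $K$, with total variance 1, then $\bbP(Z\ge z)\ge\exp[-\{1+o(1)\}z^2/2]$ uniformly as $z\to\infty$ and $zK\to0$.
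The second is Talagrand's (Ledoux, 2001, Corollary 4.10).
A convex $K$-Lipschitz function $F$ of independent $[0,1]$-valued variables satisfies $\bbP(|F-\operatorname{med}F|\ge u)\le4e^{-u^2/(4K^2)}$.

Let $Z_j=S_j/\sqrt{H_{jj}}$ and $z=\{(2-\eta)\log(p/m')\}^{1/2}$, so that $z^2\asymp\log p=o(n)$.
Since $H_{jj}\ge\kappa n$, the first inequality shows that the number of $j\notin t$ with $Z_j\ge z$ has mean at least $2m'$.
This number is at most $p$, so it is at least $m'$ with probability at least $1/p$.
Therefore
\[
F=\max_{I\subseteq[p]\setminus t,\ |I|=m'}\frac1{m'}\sum_{j\in I}Z_j
\qquad\text{satisfies}\qquad\bbP(F\ge z)\ge1/p .
\]
The function $F$ is convex in $y$, with Lipschitz constant at most $K_n=\{\Lambda/(\kappa m')\}^{1/2}$, and $K_n\to0$ by (B3).
Apply the second inequality with $u=3K_n\sqrt{\log p}=o(z)$.
It gives first $\operatorname{med}F\ge z-u$, and then $F\ge z-2u$ w.h.p.

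Fix $y\in\mathcal E$ with this property, and let $I$ attain $F$.
Put $h=\log p\wedge\sqrt{m'/\Lambda}$ and $s=m'/(\Lambda h)$.
Then $h\to\infty$, $s\ge1$ and $s=m'p^{-o(1)}$.
Form $J$ by keeping each element of $I$ independently with probability $s/m'$, and let $v_j=zH_{jj}^{-1/2}\mathbf 1(j\in J)$.
The bound on $\|v\|$ is immediate.
Let $\bbE'$ denote expectation over $J$, and write $Xv=\bar u+\zeta$ with $\bar u=X\bbE'v$. Then
\[
\bbE'S^\top v=szF,\qquad\|\bar u\|^2\le\frac{sz^2}{\kappa h},\qquad
\sum_iw_i\bbE'\zeta_i^2\le sz^2,\qquad\bbE'\zeta_i^4\le C\Big(\frac{sz^2}n\Big)^2 .
\]
The last bound holds because $\zeta_i$ is a sum of independent centered terms bounded by $Cz/\sqrt n$, with total variance at most $Csz^2/n$, and $s\ge1$.
By Taylor's theorem,
\[
\mathcal R_i(\bar u_i+\zeta_i)\le\tfrac12w_i\zeta_i^2+\tfrac1{24}|\zeta_i|^3+\tfrac14|\zeta_i\bar u_i|+\tfrac18\bar u_i^2 .
\]
Since $sz^2/n\to0$ and $h\to\infty$, the last three terms have total expectation $o(sz^2)$.
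Hence $\bbE'\ell(\beta_0+v)\ge\{1/2-o(1)\}sz^2$.
As $\bbE'|J|=s$, some $J$ satisfies
\[
\ell(\beta_0+v)-(1-\eta)|J|\log(p/m')\ge cs\log p .
\]
On $\mathcal E$ we also have $\ell(\beta_0+v)\le S^\top v\le C|J|\log p$, which forces $|J|\ge cs>0$.
\end{proof}

\begin{lemma}[Models of bounded size]\label{lem:small}
Suppose that a deterministic sequence $\psi$ satisfies $\psi\ge(1+\epsilon)\log p$ and $\Delta\ge(1+\epsilon)\psi$.
For each fixed $s_0$ there is $c>0$ such that w.h.p.
\[
\sum_{k\ne t,\,|k|\le s_0}e^{G(k)+(q-|k|)\psi}\le p^{-c}.
\]
\end{lemma}

\begin{proof}
Choose $\theta\to0$ so slowly that $\Lambda/\theta^2$ is both $o(m)$ and $p^{o(1)}$.
Join distinct indices $j,j'$ by an edge when $|H_{jj'}|>\theta n$.
Take any $d\le m$ neighbors of $j$, and let $u$ be the vector of the signs of $H_{jj'}$ on them. Then
\[
d\theta n\le e_j^\top Hu\le(H_{jj}\,u^\top Hu)^{1/2}\le Cn\sqrt{\Lambda d}.
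\]
So $d\le C\Lambda/\theta^2<m$, and this bounds all degrees.
The set $\mathcal N$ of vertices within distance $s_0$ of $t$ therefore has size $p^{o(1)}$.
By Hoeffding's inequality, $\max_{j\in\mathcal N}|S_j|=o(\sqrt{n\log p})$ w.h.p.
We work on this event and on $\mathcal E$.

Given $k$, let $k'\subseteq\mathcal N$ consist of the elements of $k$ that belong to $t$ or are connected to $t$ within $k\cup t$.
Let $J=k\setminus k'$.
For $\beta\in\bbR^k$, split $v=\beta-\beta_0$ into its part $v'$ on $k'\cup t$ and its part $v''$ on $J$.
No edge joins these two sets, so by (B2)
\[
v^\top Hv\ge(1-C\theta)(v'^\top Hv'+v''^\top Hv'').
\]
Also $S^\top v'\le o(\log p)+o(1)v'^\top Hv'$ and $v'^\top Hv'\ge2D(k')$.
Put $W(J)=S_J^\top H_J^{-1}S_J/2$, with $W(\emptyset)=0$.
It is $O(\log p)$ on $\mathcal E$, so
\begin{equation}\label{split}
G(k)+(q-|k|)\psi\le\big[(q-|k'|)\psi-\{1-o(1)\}D(k')\big]+\big[W(J)-|J|\psi\big]+o(\log p).
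\end{equation}

The first bracket vanishes for $k'=t$, and is at most $-c\log p$ otherwise.
For $|k'|<q$ this follows from $D(k')\ge(q-|k'|)\Delta$.
For $|k'|=q$ it follows from $D(k')\ge\kappa n\beta_{\min}^2/2\ge c\Delta$, and for $|k'|>q$ it follows from $\psi\ge\log p$.
There are only $p^{o(1)}$ choices of $k'$.

For the second bracket, $W(J)$ is the maximum of $Q$ on $\bbR^J$, and on $\mathcal E$ the maximizer has norm at most $C\omega$.
By \eqref{quad}, the nearest point $v$ of the lattice $n^{-1/2}\mathbb Z^J$ satisfies $\ell(\beta_0+v)\ge W(J)-o(\log p)$.
There are at most $(\log p)^C$ possible such points, and $\bbE e^{\ell(\beta_0+v)}=1$ for each.
Thus $\bbE\{e^{W(J)}\mathbf 1_{\mathcal E}\}\le p^{o(1)}$, and Markov's inequality gives $\sum_{1\le|J|\le s_0}e^{W(J)-|J|\psi}\le p^{-\epsilon/2}$ w.h.p.
Exponentiate \eqref{split} and sum over $(k',J)\ne(t,\emptyset)$.
\end{proof}

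The remaining lemmas deal with large models. Define
\[
V(\beta)=\frac1n\sum_i\big[\{x_i^\top(\beta-\beta_0)\}^2\wedge1\big],\qquad
\mathcal A(s,\alpha)=\{\beta:|\supp(\beta)|\le s,\ V(\beta)\le\alpha\}.
\]
The set $\mathcal A(s,\alpha)$ can be unbounded even for small $\alpha$, since $s$ suitably chosen Walsh--Hadamard columns sum to a vector supported on $n/s$ rows.
We show that its metric entropy is nevertheless small.

\begin{lemma}[Covering]\label{lem:cover}
Assume (B4) and let $1\le s\le m$.
Put $\rho=(8\alpha/\kappa)^{1/2}$ and $\delta=1600C_0^2\sqrt\alpha/\kappa$, and suppose that $0<\delta\le1$.
For any integer $L\ge1$, a subset of $\mathcal A(s,\alpha)$ of diameter at most $2^L\rho$ can be partitioned into at most
\[
(4e/\delta)^{\delta sL}\,(4pL)^{4\delta s}
\]
cells of diameter at most $\rho$.
\end{lemma}

\begin{proof}
Write $\|z\|_{4,n}=(n^{-1}\sum_iz_i^4)^{1/4}$.
For $\beta,\beta'\in\mathcal A(s,\alpha)$ and $z=X(\beta-\beta')$, we have $n^{-1}\sum_i(z_i^2\wedge1)\le4\alpha$.
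In particular, at most $4\alpha n$ coordinates have $|z_i|>1$.
Applying the Cauchy--Schwarz inequality on these coordinates, and using (B4) and $w_i\le1/4$, we get
\begin{equation}\label{interp}
\kappa\|\beta-\beta'\|^2\le\|z\|^2/(4n)\le\alpha+\tfrac12\sqrt\alpha\,\|z\|_{4,n}^2 .
\end{equation}

Let $\rho_l=2^{L-l}\rho$.
We first define the sketch of a vector $u$ at level $l$.
Put $N=\lfloor\delta\|u\|_1^2/\rho_l^2\rfloor$ and $B=\rho_l\sqrt{(N+1)/\delta}$, so that $B\ge\|u\|_1$.
If $N=0$, let $\hat u=0$.
Otherwise let $\hat u=(B/N)\sum_{h=1}^N\xi_h$, where the $\xi_h$ are independent, take values in $\{0\}\cup\{\pm e_j:j\in\supp(u)\}$, and have mean $u/B$.
In this case $\bbE\{x_i^\top(\hat u-u)\}^4\le3(2C_0B)^4/N^2$.
In both cases we can fix a realization with
\begin{equation}\label{maurey}
\|X(u-\hat u)\|_{4,n}\le5C_0\rho_l/\sqrt\delta .
\end{equation}
The sketch is the multiset $\{\xi_1,\dots,\xi_N\}$. Together with $l$, it determines $\hat u$.

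We construct nested partitions whose cells at level $l$ have diameter at most $\rho_l$, starting with a single cell.
In each cell at level $l<L$, choose a point $\beta^\circ$.
For $\beta$ in the cell, write $\beta-\beta^\circ=u_l+u_l'$, where $u_l$ is supported on $\supp(\beta^\circ)$ and $u_l'$ on its complement.
Subdivide the cell according to the sketches of $u_l$ and $u_l'$.
If $\beta$ and $\beta'$ have the same two sketches, then \eqref{maurey} gives $\|X(\beta-\beta')\|_{4,n}\le20C_0\rho_l/\sqrt\delta$.
By \eqref{interp},
\[
\|\beta-\beta'\|^2\le\rho^2/8+\rho_l^2/8\le\rho_{l+1}^2 ,
\]
which completes the construction.

A final cell is determined by its sequence of sketches, so it remains to count these sequences.
Since $\|u_l\|_1^2\le s\rho_l^2$, the sketch of $u_l$ has at most $\delta s$ elements.
We record their indices by position within $\supp(\beta^\circ)$, using at most $2s+1$ symbols.
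This leaves at most $\binom{2s+1+\lfloor\delta s\rfloor}{\lfloor\delta s\rfloor}\le(4e/\delta)^{\delta s}$ possibilities at each level.

We count the sketches of the $u_l'$ over all levels together.
Fix $\beta$, and note that $u_l'$ is the restriction of $\beta$ to $J_l=\supp(u_l')$.
The sets $I_l=J_l\setminus\bigcup_{h>l}J_h$ are disjoint subsets of $\supp(\beta)$.
They satisfy $\|\beta_{I_l}\|\le\rho_l$ and $J_l\subseteq\bigcup_{h\ge l}I_h$.
By Young's convolution inequality,
\[
\sum_l\frac{\|u_l'\|_1^2}{\rho_l^2}\le\sum_l\Big(\sum_{h\ge l}2^{l-h}\sqrt{|I_h|}\Big)^2\le4\sum_h|I_h|\le4s .
\]
These sketches thus contain at most $4\delta s$ elements in total.
Each element is specified by a level and one of $2p+1$ symbols, which leaves at most $\{(2p+1)L+1\}^{4\delta s}\le(4pL)^{4\delta s}$ possibilities.
\end{proof}

\begin{lemma}[Likelihood bound]\label{lem:bracket}
W.h.p., $\ell(\beta)\le Cs\log p-c\,nV(\beta)$ for all $1\le s\le m$ and all $\beta$ with $|\supp(\beta)|\le s$.
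\end{lemma}

\begin{proof}
Fix $k$ with $|k|=s$, and partition $\bbR^k$ according to the values of $\lfloor n^2b'(x_i^\top\beta)\rfloor$ for $i\le n$.
This partition is generated by at most $n^3$ half-spaces.
By Sauer's lemma it has at most $(n^3+1)^{s+1}\le p^{Cs}$ cells.
In a given cell, choose $\beta'$ for which $nV(\beta')$ is within 1 of its supremum on the cell.
Let $g_{i,\beta}$ be the mass function of $y_i$ under $\beta$.
Throughout the cell, $g_{i,\beta}\le g_{i,\beta'}+n^{-2}$.

By \eqref{bounded}, $|x_i^\top\beta_0|\le C$.
The comparison of Hellinger and total variation distances therefore gives
\[
\sum_{u=0}^1\sqrt{g_{i,\beta_0}(u)g_{i,\beta'}(u)}\le1-\tfrac12\{b'(x_i^\top\beta')-\mu_i\}^2
\le1-c\big[\{x_i^\top(\beta'-\beta_0)\}^2\wedge1\big].
\]
Adding $n^{-2}$ to $g_{i,\beta'}$ increases the left side by at most $2/n$.
By independence, $\bbE\sup e^{\ell(\beta)/2}\le e^{2-cnV(\beta')}$, where the supremum is over the cell.
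Hence $\bbE\sup\exp\{\ell(\beta)/2+cnV(\beta)\}\le e^{2+c}$.
Markov's inequality and a union bound over cells, models and $s$ finish the proof.
\end{proof}

\begin{lemma}[Large models]\label{lem:large}
Assume (B4). Suppose that for $1\le s=|k|\le m$, the prior $\Pi_k$ on $\bbR^k$ has a density satisfying
\begin{equation}\label{envelope}
\pi(\beta\mid k)\le C^s\Big(\frac s{\nu_s+\|\beta\|^2}\Big)^{as}\prod_{j\in k}\beta_j^{2r},
\qquad\nu_s\le p^C,\qquad\Big(\frac{n\nu_s}s\Big)^a\ge\frac{p^{1+\epsilon}}s .
\end{equation}
Put $c_1=\epsilon/(5a)$. Then, for each fixed $s_0$, $\sum_{s_0<|k|\le m}M_k\le p^{-c_1s_0}$ w.h.p.
\end{lemma}

\begin{proof}
Let $\alpha=Ks\log p/n$ and $\mathcal A_s=\mathcal A(s,\alpha)$.
For a large constant $K$, Lemma~\ref{lem:bracket} shows that w.h.p.\ $\ell\le-2s\log p$ at all $s$-sparse vectors outside $\mathcal A_s$, for all $s\le m$.
These vectors contribute at most $p^{-s}$ to $\sum_{|k|=s}M_k$.
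By Fubini's theorem, the contribution of $\mathcal A_s$ has expectation $\sum_{|k|=s}\Pi_k(\mathcal A_s)$.
We will show that
\begin{equation}\label{mass}
\sum_{|k|=s}\Pi_k(\mathcal A_s)\le p^{-c_1s}\qquad(1\le s\le m).
\end{equation}
The lemma then follows by summing over $s\ge s_0+1$ and applying Markov's inequality.

For $l\ge1$, put $R^2=4^l\nu_s$ and consider the shell $\{R^2/4\le\nu_s+\|\beta\|^2<R^2\}$.
These shells cover $\bbR^p$.
Apply Lemma~\ref{lem:cover} to the part of $\mathcal A_s$ in the shell, with $L=l+\lceil C\log p\rceil$.
By (B1), $\delta\to0$ uniformly in $s\le m$.
The number of cells is therefore at most $(2^lp)^{o(1)s}$, uniformly in $l$ and $s$.

Fix a cell and a point $\beta^\circ$ in it, and let $k^\circ=\supp(\beta^\circ)$.
The cell lies in the intersection $\mathcal B$ of the shell with the ball of radius $\rho$ about $\beta^\circ$.
Let $|k|=s$ and $|k\setminus k^\circ|=h$.
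On $\mathcal B\cap\bbR^k$, the inequality $x\le e^x$ gives
\[
\prod_{j\in k\setminus k^\circ}\frac{s\beta_j^2}{\rho^2}\le e^s,\qquad
\prod_{j\in k\cap k^\circ}\frac{s\beta_j^2}{R^2}\le e^s .
\]
The volume of $\mathcal B\cap\bbR^k$ is at most $(C\rho^2/s)^{s/2}$.
With $Y=R^2/\rho^2$, the density bound in \eqref{envelope} yields
\[
\Pi_k(\mathcal B)\le C^sY^{-rh-s/2}=C^s(Y^{-a})^h(Y^{-1/2})^{s-h}.
\]
There are at most $2^s\binom ph\le(2e)^s(p/s)^h$ such models $k$.
Since $\rho^2=8Ks\log p/(\kappa n)$, the last condition in \eqref{envelope} gives $Y^a\ge4^{al}p^{\epsilon/2}(p/s)$.
As $s\le p$, both $(p/s)Y^{-a}$ and $Y^{-1/2}$ are at most $2^{-l}p^{-\epsilon/(4a)}$.
Summing over $h$, over cells and over shells, we obtain
\[
\sum_{|k|=s}\Pi_k(\mathcal A_s)\le\sum_{l\ge1}\big\{C(2^lp)^{o(1)}\,2^{-l}p^{-\epsilon/(4a)}\big\}^s\le p^{-c_1s},
\]
which is \eqref{mass}.
\end{proof}

\section*{References}
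{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Birg\'e, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields} 138, 33--73.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46, 1837--1875.

Cao, X., Khare, K. and Ghosh, M. (2020). High-dimensional posterior consistency for hierarchical non-local priors in regression. \emph{Bayesian Anal.} 15, 241--262.

Cao, X. and Lee, K. (2022). Bayesian inference on hierarchical nonlocal priors in generalized linear models. arXiv:2203.07110.

Fan, J. and Zhou, W.-X. (2016). Guarding against spurious discoveries in high dimensions. \emph{J. Mach. Learn. Res.} 17. arXiv:1512.01617.

Frieze, A. M. (1990). On the independence number of random graphs. \emph{Discrete Math.} 81, 171--175.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.

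Haviv, I. and Regev, O. (2017). The restricted isometry property of subsampled Fourier matrices. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169. Springer.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. \emph{J. R. Stat. Soc. B} 72, 143--170.

Johnson, V. E. and Rossell, D. (2012). Bayesian model selection in high-dimensional settings. \emph{J. Amer. Statist. Assoc.} 107, 649--660.

Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

Li, H. and Lu, X. (2026). Bernstein--von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

Liang, F., Paulo, R., Molina, G., Clyde, M. A. and Berger, J. O. (2008). Mixtures of $g$ priors for Bayesian variable selection. \emph{J. Amer. Statist. Assoc.} 103, 410--423.

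Mukhopadhyay, M. (2015). A mixture of $g$-priors for variable selection when the number of regressors grows with the sample size. arXiv:1504.03796.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, Exp. V.

Shin, M., Bhattacharya, A. and Johnson, V. E. (2018). Scalable Bayesian variable selection using nonlocal prior densities in ultrahigh-dimensional settings. \emph{Statist. Sinica} 28, 1053--1078.

Som, A., Hans, C. M. and MacEachern, S. N. (2014). Block hyper-$g$ priors in Bayesian regression. arXiv:1406.6419.

Stout, W. F. (1974). \emph{Almost Sure Convergence}. Academic Press.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.

Wu, H.-H., Ferreira, M. A. R., Elkhouly, M. and Ji, T. (2020). Hyper nonlocal priors for variable selection in generalized linear models. \emph{Sankhy\=a A} 82, 147--185.
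\par}
\end{document}
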